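\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\tv}{\tilde v}
\newcommand{\tG}{\tilde G}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\sd}{sd}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{deff}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newenvironment{pf}[1]{\par\noindent{\em Proof of #1. }}{\hfill$\blacksquare$\par\vskip 4pt}

\begin{document}

\title{On the large dimensional behavior of Maronna's and Tyler's $M$-estimators for general distributions}
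\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the random matrix regime of $M$-estimators of scatter for $N$ independent observations in $\R^m$, without assuming ellipticity, independent coordinates or concentration of measure. All the weights of the estimator are shown to be governed by one population $M$-functional, whose weight function is an explicit renormalization of the original one. The result is uniform along the passage from Maronna's to Tyler's estimator, and Tyler's weight function is the only one that the renormalization leaves unchanged. As a consequence, Tyler's estimator is asymptotically distribution-free far outside the elliptical family: relative to its population value, it has the limiting spectrum and extreme eigenvalues of a Gaussian Wishart matrix. For this, we only need moments of order $p>4$ for the one-dimensional projections of the direction of an observation, and a spectral gap of the population problem much larger than $N^{2/p-1/2}$. Examples show that the exponents $4$ and $1/2$ cannot be improved.
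\end{abstract}

\section{Introduction}
For a fixed dimension $m$, the estimators of scatter of Maronna \cite{maronna} and Tyler \cite{tyler} are understood for essentially every distribution: as the sample size $N$ grows, they converge to a population $M$-functional \cite{kent,dps}. Chitour, Couillet and Pascal \cite{ccp} proved that Tyler's estimator is the limit, as $t\to0$, of a one-parameter family of Maronna's estimators, and suggested using this limit in the regime where $m$ grows with $N$.

In that regime, the theory is tied to particular models. Maronna's estimator is equivalent to a weighted sample covariance matrix for independent coordinates \cite{cps1} and for elliptical laws \cite{cps2}, possibly with added signals or outliers \cite{kammoun,morales}. For elliptical laws, Tyler's estimator obeys the Mar\v cenko--Pastur law \cite{zcs} and has an error of order $\sqrt{m/N}$ \cite{dumbgen,fm,lr}. The closest results to ours are those of Romanov, Kur and Nadler \cite{rkn}, who treat both estimators for independent sub-Gaussian coordinates, log-concave laws and laws with convex concentration, and of Louart and Couillet \cite{lc}, who treat regularized Maronna's estimators for concentrated vectors with unequal covariances. In all these models, the quadratic forms of an observation concentrate once its radius is removed. This is a strong requirement in a theory meant to cope with departures from a model.

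The present article removes it. We identify the population matrix that a large dimensional $M$-estimator actually estimates, and we give an equivalent of each of its $N$ weights. The approximation holds for all ratios $c_N:=m/N$ bounded away from one, and uniformly in the parameter $t$ of \cite{ccp}, the value $t=0$ included. We deduce that Tyler's estimator, whitened by its population value, has the same limiting spectrum and spectral edges as in the Gaussian case, although that population value need not be proportional to any covariance matrix of the data.

Section II states the results and gives two examples showing that their assumptions are sharp. Section III contains the proofs, and Section IV lists what remains open.

\section{Notations and statement of the results}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\le$ for the usual order on symmetric matrices. The $L^r$ norm and the standard deviation of a random variable $X$ are $\|X\|_r$ and $\sd(X)$. The letter $a$ always denotes a unit vector. Two constants $p>4$ and $K\ge2$ are fixed. The notation $X\lesssim Y$ means $X\le CY$ with $C=C(p,K)$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Limits are taken as $N\to\infty$, and the dimension $m\geq2$, the law of the data and the weight function may all depend on $N$. We set
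\[
\varepsilon_N:=N^{2/p-1/2}.
\]

A weight function is a map $u:(0,\infty)\to(0,\infty)$ such that
\begin{itemize}
\item[$(U1)$] $u$ is nonincreasing and $v(x):=xu(x)$ is nondecreasing;
\item[$(U2)$] $v_\infty:=\sup v\le\min\{Km,(1-1/K)N\}$.
\end{itemize}
Condition $(U1)$ forces continuity, and $(U2)$ is the boundedness condition of \cite{cps2}. The main example is the family of \cite{ccp},
\[
\bar u(t,x)=\frac{m(1+t)}{x+t},\qquad t\ge0,
\]
for which $v_\infty=m(1+t)$. It reduces to Tyler's function $m/x$ at $t=0$. Given independent copies $y_1,\dots,y_N$ of a random vector $y\in\R^m\setminus\{0\}$, the estimator is a positive definite solution of
\[
({\rm Eq})\qquad M=\frac1N\sum_{i=1}^Nu(y_i^TM^{-1}y_i)\,y_iy_i^T .
\]

As in \cite{cps2}, we use the increasing bijection $g(x)=x/(1-v(x)/N)$ of $(0,\infty)$, and we put $\omega=u\circ g^{-1}$ and $\tv=v\circ g^{-1}$. Then
\begin{equation}\label{eq:ids}
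g^{-1}(q)=q\Big(1-\frac{\tv(q)}N\Big),\qquad q\,\omega(q)=\frac{\tv(q)}{1-\tv(q)/N}.
\end{equation}
The functions $\tv(q)$ and $q\omega(q)$ are nondecreasing, while $\tv(q)/q$ and $\omega(q)$ are nonincreasing. Our central object is a positive definite solution $A$ of the population equation with the \emph{renormalized} function $\tv$,
\[
({\rm Pop})\qquad A=\E\Big[\frac{\tv(q)}{q}\,yy^T\Big],\qquad q:=y^TA^{-1}y .
\]
If the law of $y$ charges no proper subspace, such a solution exists for Tyler's function, and also whenever $v$ increases strictly from $0$ to $v_\infty>m$ \cite{dps}. We associate with it
\[
\theta=\sqrt{m/q}\;A^{-1/2}y,\qquad W=\tv(q)/m,\qquad z=\sqrt W\,\theta .
\]
Thus $\|\theta\|^2=m$ and $W\le K$. Equation $({\rm Pop})$ reads $\E zz^T=I$, and its trace gives $\E W=1$. An index $i$ refers to the same quantities computed from $y_i$.

\begin{deff}
The triple $(y,u,A)$ is admissible if $(U1)$, $(U2)$ and $({\rm Pop})$ hold, and
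\begin{itemize}
\item[$(C1)$] $\Pr(y\in V)=0$ for every proper linear subspace $V$;
\item[$(C2)$] $\E|a^T\theta|^p\le K$ for every unit vector $a$;
\item[$(C3)$] $|\E\tv(e^\tau q)-m|\ge K^{-1}|\tau|\sd(\tv(e^\tau q))$ for $|\tau|\le1/K$.
\end{itemize}
\end{deff}

Condition $(C3)$ is one-dimensional. It makes the scale of $A$ estimable at rate $N^{-1/2}$, and it is void for Tyler's function.

It remains to measure how well $({\rm Pop})$ determines the shape of $A$. Let $\beta=\beta(q)\in[0,1]$ be the largest number such that $\tau\mapsto\log\tv(e^\tau q)-\beta\tau$ is nondecreasing on $[-1/K,1/K]$. For an $m\times m$ matrix $B$, set
\begin{equation}\label{eq:h}
h(B)=\|Bz\|^2-(1-\beta)\frac{(z^TBz)^2}{\|z\|^2},\qquad \cH(B)=\E h(B).
\end{equation}
The form $\cH$ is a population version of the Hessian computed in \cite{ccp}. The \emph{gap} $\gamma\in[0,1]$ is the largest number such that
\begin{equation}\label{eq:gap}
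\cH(B)\ge\gamma\,\Big\|B-\frac{\Tr B}{m}I\Big\|_F^2
\end{equation}
for all symmetric $B$. The antisymmetric part of a matrix adds its squared Frobenius norm to $\cH$, so \eqref{eq:gap} then holds for all $B$. For Tyler's function, $\beta=0$ and $\gamma$ is a population analogue of the expansion constant used in \cite{fm}.

We can now state the main theorem.

\begin{thm}\label{th1}
Let $(y,u,A)$ be admissible and assume that $\delta_N:=\varepsilon_N/\gamma\to0$. With probability tending to one, $({\rm Eq})$ has a solution $M$ with the following properties.
\begin{itemize}
\item[$(A)$] Its weights satisfy
\[
\max_{i\le N}\Big|\frac{u(y_i^TM^{-1}y_i)}{\omega(y_i^TA^{-1}y_i)}-1\Big|=O_P(\delta_N).
\]
Hence $\|\hat S^{-1/2}M\hat S^{-1/2}-I\|=O_P(\delta_N)$, where $\hat S=\frac1N\sum_i\omega(q_i)y_iy_i^T$ is a sum of independent matrices. Moreover, $a^TM^{-1}a/a^TA^{-1}a=1+O_P(\delta_N)$ for every deterministic $a$.
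\item[$(B)$] Suppose also that $v_\infty/m\to1$ and $\delta_N=o(\sqrt{c_N})$. Then all the eigenvalues of $(1-c_N)A^{-1}M$ lie within $o_P(\sqrt{c_N})$ of
\[
\big[(1-\sqrt{c_N})^2,\,(1+\sqrt{c_N})^2\big].
\]
If $c_N\to c\in(0,1)$, their empirical distribution converges to the Mar\v cenko--Pastur law of ratio $c$, and the extreme ones converge to $(1\pm\sqrt c)^2$, in probability.
\item[$(C)$] For Tyler's function, let $P$ and $\hat P$ be the solutions of $({\rm Pop})$ and $({\rm Eq})$ with trace $m$, and let
\[
S_P=\frac mN\sum_{i=1}^N\frac{y_iy_i^T}{y_i^TP^{-1}y_i}.
\]
Then $\|S_P^{-1/2}\hat PS_P^{-1/2}-I\|=O_P(\delta_N)$. If $\delta_N=o(\sqrt{c_N})$, the conclusions of $(B)$ hold for $P^{-1}\hat P$.
\end{itemize}
\end{thm}

By $(C1)$, any $m$ observations are almost surely linearly independent. The solution of $({\rm Eq})$ is therefore unique when $v$ is strictly increasing, and unique up to scale for Tyler's function \cite{kent,dps,ccp}. In these cases $M$ is the usual estimator.

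The assumptions involve the unknown matrix $A$. The next statement reduces them to a condition on the direction of $y$ alone, the same for every weight function.

\begin{prop}\label{prop1}
Suppose that, for some invertible matrix $\Gamma$, the vector $\vartheta=\sqrt m\,\Gamma y/\|\Gamma y\|$ satisfies
\[
(D)\qquad \E|a^T\vartheta|^p\le K,\qquad \Pr(|a^T\vartheta|\le r)\le Kr^{1/K}\qquad(\|a\|=1,\ r>0).
\]
Let $u$ and $A$ satisfy $(U1)$, $(U2)$ and $({\rm Pop})$. Then, after replacing $K$ by a constant depending only on $p$ and $K$, conditions $(C1)$ and $(C2)$ hold and $\gamma\gtrsim1$. If moreover $\E(\|\Gamma y\|^{-4}+\|\Gamma y\|^{1/K})\le K$, then $(C3)$ holds for $u=\bar u(t,\cdot)$, uniformly over all $t\ge0$ allowed by $(U2)$.
\end{prop}

Both statements are proved in Section III.

\begin{rmk}\upshape
\begin{enumerate}
\item For Tyler's estimator, $(D)$ alone suffices, and the radius of $y$ may depend arbitrarily on its direction. Condition $(D)$ holds for elliptical laws. For a given $\Gamma$, it is preserved by arbitrary mixtures and, up to the constant, by bounded changes of density and by linear maps of $\Gamma y$ with bounded condition number. Mixing is enough to destroy the concentration of quadratic forms. Under $(D)$, as soon as $m/N^{4/p}\to\infty$ and $c_N\le1-1/K$, Item $(C)$ gives
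\[
\|P^{-1/2}\hat PP^{-1/2}-I\|\le(2\sqrt{c_N}+c_N)(1+o_P(1)),
\]
which is the Gaussian error with its exact constant. On the other hand, in their more special models, \cite{zcs,rkn,lr} obtain exponential probability bounds, which we do not recover.
\item The estimate $(A)$ is uniform in $t$ under the assumptions of Proposition \ref{prop1}, and $(B)$ applies to $\bar u(t_N,\cdot)$ for every sequence $t_N\to0$. The limit of \cite{ccp} can thus be taken jointly with the large dimensional one, at any relative speed.
\item The classical target of $M$ solves $({\rm Pop})$ with $v$ in place of $\tv$. Item $(A)$ shows that $M^{-1}$ estimates the inverse of the renormalized functional instead. Since $g(x)>x$, one has $\tv=v$ only if $v$ is constant, which singles out Tyler's function.
\end{enumerate}
\end{rmk}

We close this section with two examples for Tyler's estimator, with $y=\theta$, $P=I$ and $c_N\to c\in(1/2,1)$. They use the following bound on the condition number, valid for every subspace $V$ and every set of indices $J$:
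\begin{equation}\label{eq:cond}
c_N|J|\le\dim V+\frac{\cond(\hat P)}N\sum_{i\in J}\dist(\theta_i,V)^2 .
\end{equation}
Indeed, the unit vectors $e_i$ proportional to $\hat P^{-1/2}\theta_i$ satisfy $c_N\sum_ie_ie_i^T=I$. Their squared projections on $\hat P^{-1/2}V$ therefore sum to $\dim V/c_N$, and their squared distances to this subspace are at most $\cond(\hat P)\dist(\theta_i,V)^2/m$.

\emph{The gap cannot be $o(N^{-1/2})$.} Let $m$ be even, let $w,w'$ be independent and uniform on the unit sphere of $\R^{m/2}$, and let $0<\nu\to0$. Let $\theta/\sqrt m$ be $(\sqrt{1-\nu}\,w,\sqrt\nu\,w')$ or $(\sqrt\nu\,w,\sqrt{1-\nu}\,w')$, with equal probabilities. Then $(C1)$ holds, and $(C2)$ holds for every $p$. If both diagonal blocks of $B$ are traceless, $\theta^TB\theta$ is centered in each class and has variance $O(\|B\|_F^2)$. So the gap is attained at $B={\rm diag}(I,-I)$, and $\gamma=4\nu(1-\nu)$ for large $N$. Theorem \ref{th1} applies if $\nu\ge N^{-1/2+\epsilon}$ for some $\epsilon>0$. Now take for $J$ the larger class and for $V$ its main block. Then \eqref{eq:cond} gives $\cond(\hat P)\ge(|J|/N-1/2)/\nu$, which tends to infinity in probability if $\nu=o(N^{-1/2})$.

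\emph{Four moments are not enough.} Let $b\in\{\pm1\}^m$ have unbiased $4$-wise independent coordinates and be uniformly drawn from a list of $O(m^2)$ points \cite{abi}. Let $\theta=Ob$, where $O$ is an independent random rotation having a density and satisfying $\|O-I\|\le1/N$. Then $(C1)$ holds, $\E(a^T\theta)^4\le3$ and $\gamma\ge1-2/m$. With probability bounded away from zero, $b_i=b_j$ for some $i\ne j$. On this event, \eqref{eq:cond} with $J=\{i,j\}$ and $V=\R\theta_i$ gives $\cond(\hat P)\ge(2c_N-1)N^2/4$.

\section{Proofs of Theorem \ref{th1} and Proposition \ref{prop1}}
We proceed in three stages. We first show that the weights $\omega(q_i)$ nearly solve $({\rm Eq})$. To control a leave-one-out quadratic form, we freeze the observation that is left out and use only the randomness of the others, which is why one-dimensional moments suffice. We then transfer the population gap to the sample. Finally, we reach an exact solution as a limit of strictly contracting problems, in the spirit of the limit $t\to0$ of \cite{ccp}, with a bound that does not deteriorate along the way.

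Set
\[
\pi=\frac{\tv(q)}N=\frac{\|z\|^2}N,\qquad x=\frac{z}{\sqrt{1-\pi}}=\sqrt{\omega(q)}\,A^{-1/2}y,
\]
\[
S_n=\frac1N\sum_{i\le n}x_ix_i^T,\qquad T_n=\frac1N\sum_{i\le n}z_iz_i^T .
\]
Then $\pi\le1-1/K$, $T_n\le S_n\le KT_n$ and $\hat S=A^{1/2}S_NA^{1/2}$. Both $x$ and $z$ satisfy
\begin{equation}\label{eq:mom}
\|x\|^2\lesssim N,\qquad \sup_a\|a^Tx\|_p\lesssim1,\qquad\text{hence}\qquad \big\|\,\|Bx\|^2\big\|_{p/2}\lesssim\|B\|_F^2,
\end{equation}
the last bound by Minkowski's inequality. We use Burkholder's inequality in the form $\|\sum_kd_k\|_r^2\le C_r\sum_k\|d_k\|_r^2$, for martingale differences $d_k$ and $r\ge2$. Throughout, $N$ is large.

\begin{lemma}\label{lem1}
Let $x$ be any random vector satisfying \eqref{eq:mom}. Let $0<\eta\le1$, $G_n=(S_n+\eta I)^{-1}$ with $1\le n\le N$, and $Q=\E G_n$. Suppose that the $L^p$ norm of $\|G_{n-1}\|$ is at most $b$, with $b\ge1$. Then
\begin{equation}\label{eq:conc}
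\|a^T(G_n-Q)a\|_{p/2}\lesssim b^2N^{-1/2}.
\end{equation}
Let $\lambda_+,\lambda_-$ be the largest and smallest eigenvalues of $Q$, with unit eigenvectors $a_+,a_-$, and let
\[
\Phi(\lambda,a)=\lambda\eta+\frac nN\,\E\frac{\lambda(a^Tx)^2}{1+\lambda\|x\|^2/N}.
\]
Then $\Phi(\lambda_+,a_+)\le1+O(b^3N^{-1/2})$ and $\Phi(\lambda_-,a_-)\ge1-O(b^3N^{-1/2})$.
\end{lemma}
\begin{pf}{Lemma \ref{lem1}}
Let $G^{(j)}$ be $G_n$ with $x_j$ removed. By the Sherman--Morrison formula, $|a^T(G_n-G^{(j)})a|\le(a^TG^{(j)}x_j)^2/N$. By independence, this has $L^{p/2}$ norm $O(b^2/N)$. Burkholder's inequality for the Doob martingale of $a^TG_na$ gives \eqref{eq:conc}. The same bound gives $\|\E G_{n+1}-Q\|\lesssim b^2/N$.

Write $x$ for a further copy $x_{n+1}$. Taking expectations in $I=\eta G_{n+1}+G_{n+1}S_{n+1}$ yields
\[
I=\eta\,\E G_{n+1}+\frac{n+1}N\,\E\frac{G_nxx^T}{1+x^TG_nx/N}.
\]
Replacing $G_n$ by $Q$ in the denominator changes the last expectation, tested against unit vectors $a,a'$, by at most
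\[
\|a^TG_nx\|_4\,\|x^Ta'\|_4\,\|x^T(G_n-Q)x/N\|_2\lesssim b^3N^{-1/2}.
\]
Here \eqref{eq:conc} was applied conditionally on $x$. Since $G_n$ and $x$ are independent, we obtain
\[
\Big\|Q\Big(\eta I+\frac nN\E\frac{xx^T}{1+x^TQx/N}\Big)-I\Big\|\lesssim b^3N^{-1/2}.
\]
Test this against $a_\pm$ on both sides and use $\lambda_-I\le Q\le\lambda_+I$.
\end{pf}

\begin{lemma}\label{lem2}
There is $\kappa=\kappa(p,K)>0$ such that, for $(1-\frac1{4K})N\le n\le N$, one has $S_n\ge\kappa I$ with probability $1-O(e^{-\kappa N})$. Moreover, for $n\in\{N-1,N\}$,
\begin{equation}\label{eq:iso}
\|a^T(S_n+I/N)^{-1}a-1\|_{p/2}\lesssim N^{-1/2}.
\end{equation}
\end{lemma}
\begin{pf}{Lemma \ref{lem2}}
Let $\phi(\lambda)=\lambda/(1+(1-1/K)(\lambda-1))$. This function is increasing, with $\phi(1)=1$, $\phi'(1)=1/K$ and $\phi(2)=(1-\frac1{2K})^{-1}$. The expectation in $\Phi$ equals $\E[\lambda(a^Tz)^2/(1+\pi(\lambda-1))]$. As $\E zz^T=I$, it is at least $\phi(\lambda)$ for $\lambda\ge1$ and at most $\phi(\lambda)$ for $\lambda\le1$. Lemma \ref{lem1} therefore gives
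\begin{equation}\label{eq:phi}
\tfrac nN\,\phi(\lambda_+)\le1+O(b^3N^{-1/2}),\qquad \phi(\lambda_-)\ge1-\eta-O(b^3N^{-1/2}).
\end{equation}

Apply this first to $n_1=\lceil(1-\frac1{2K})N\rceil$, with a small constant $\eta$ and $b=1/\eta$. We get $\lambda_+\le3$. Changing one observation changes $\eta\Tr G_{n_1}$ by at most one, by interlacing. By McDiarmid's inequality, $\eta\Tr G_{n_1}\le4\eta N$ outside an event of probability at most $e^{-2\eta^2N}$. The span $V$ of the eigenvectors of $S_{n_1}$ with eigenvalues at most $\eta$ then has dimension at most $8\eta N$. Let $U$ be the set of unit vectors within $\sqrt\eta$ of $V$. For $a\notin U$, we have $a^TS_{n_1}a\ge\eta^2$.

On $U$, we apply the small-ball method \cite{km} to the other $n_2=n-n_1\gtrsim N$ observations, conditionally on the first $n_1$. Since $\E(a^Tx)^2\ge1$ and $\E(a^Tx)^4\lesssim1$, the Paley--Zygmund inequality gives $\E\min(|a^Tx|,1)\ge c_0\gtrsim1$. Symmetrization and contraction, together with $\E xx^T\le KI$, give
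\[
\E\sup_{a\in U}\Big|\frac1{n_2}\sum_{n_1<i\le n}\min(|a^Tx_i|,1)-\E\min(|a^Tx|,1)\Big|
\lesssim\frac{\sqrt{\dim V}+\sqrt{\eta m}}{\sqrt{n_2}}\lesssim\sqrt\eta .
\]
Choose $\eta$ so that the left side is at most $c_0/4$. By McDiarmid's inequality, outside an event of exponentially small probability, the empirical mean is at least $c_0/2$ on all of $U$. There $a^TS_na\ge n_2c_0^2/(4N)$, which proves the first claim.

For $\eta=1/N$ and $n\in\{N-1,N\}$, the first claim allows us to take $b\lesssim1$. Then \eqref{eq:phi} gives $\|Q-I\|\lesssim N^{-1/2}$, and \eqref{eq:conc} gives \eqref{eq:iso}.
\end{pf}

The next lemma is an auxiliary fact about sample covariance matrices. We include a proof because the version in \cite{ct} assumes that norms of projections concentrate. We use the barrier method of \cite{bss,sv} with the regularity shifts of \cite{ct}.

\begin{lemma}\label{lem3}
Let $z$ be any random vector satisfying \eqref{eq:mom}, $\E zz^T=I$ and $\|z\|^2\le\rho N$, where $\rho\le1-\frac1{2K}$ and $\varepsilon_N=o(\sqrt\rho)$. Then the spectrum of $T_N$ lies within $o_P(\sqrt\rho)$ of $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$.
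\end{lemma}
\begin{pf}{Lemma \ref{lem3}}
Fix $\sigma\in\{\pm1\}$, $L\ge1$ and $0<\epsilon\le1/4$. Put
\[
r_0=\sqrt\rho\,(1+\sigma\sqrt\rho)\asymp\sqrt\rho,\qquad \varphi=\frac\rho{r_0}+\epsilon\sqrt\rho,\qquad \Delta=\frac1{N(1-\sigma\varphi)}\lesssim\frac1N .
\]
We construct barriers $r_n$ such that $G_n:=(r_nI-\sigma T_n)^{-1}$ is positive definite, starting from $G_0=I/r_0$.

At step $n$, let $d_n\ge0$ be the least number for which $G'=(G_{n-1}^{-1}+d_nI)^{-1}$ satisfies $\|G'\|_F^2\le LN$. Then $G'\le G_{n-1}$. The derivative of the trace along this shift is minus the squared Frobenius norm, so $\Tr G'\le\Tr G_{n-1}-LNd_n$. Set $r_n=r_{n-1}+d_n+\sigma\Delta$ and $\tG_n=(r_nI-\sigma T_{n-1})^{-1}$. Since $\Delta\|G'\|\to0$, the matrix $\tG_n$ is positive definite and $\|\tG_n\|_F^2\le2LN$. Also,
\[
\tG_n=G'-\sigma\Delta\tG_n^2-\Delta^2G'\tG_n^2\le G'-\sigma\Delta\tG_n^2 .
\]
If $z_n^T\tG_nz_n>N\varphi$, we stop and set $\tG_k=0$ for $k>n$. Otherwise, the Sherman--Morrison formula shows that $G_n$ is positive definite and that $G_n\le\tG_n+\sigma\Delta\tG_nz_nz_n^T\tG_n$. As long as we have not stopped, it follows that
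\begin{equation}\label{eq:bar}
G_n\le G_0+Z_n,\qquad LN\sum_{k\le n}d_k\le\Tr G_0+\Tr Z_n,
\end{equation}
where $Z_n=\sigma\Delta\sum_{k\le n}\tG_k(z_kz_k^T-I)\tG_k$ is a martingale.

Stopping at step $n$ forces $z_n^T(Z_{n-1}+\Delta\tG_n^2)z_n/N>\epsilon\sqrt\rho$. Given $z_n$, the variables $(z_n^T\tG_kz_k)^2-\|\tG_kz_n\|^2$, $k<n$, are martingale differences. By \eqref{eq:mom}, used first for $z_k$ and then for $z_n$, their $L^{p/2}$ norms are $O(LN)$, and so is that of $\|\tG_nz_n\|^2$. Hence $z_n^T(Z_{n-1}+\Delta\tG_n^2)z_n/N$ has $L^{p/2}$ norm $O(LN^{-1/2})$. By a union bound, the probability of ever stopping is $O((L\varepsilon_N/(\epsilon\sqrt\rho))^{p/2})\to0$.

Similarly, $\|\Tr Z_N\|_2\lesssim L\sqrt N$. Since $m\le\rho N$, \eqref{eq:bar} gives $\sum_kd_k\le O(\sqrt\rho/L)+O_P(N^{-1/2})$. For $\epsilon=0$ one would have $r_0+\sigma N\Delta=\sigma(1+\sigma\sqrt\rho)^2$. Therefore, with probability tending to one,
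\[
\lambda_{\max}(\sigma T_N)<r_N\le\sigma(1+\sigma\sqrt\rho)^2+O\big((\epsilon+1/L)\sqrt\rho\big).
\]
As $\epsilon$ and $L$ are arbitrary, the lemma follows.
\end{pf}

In particular, taking $\rho=1-1/K$, we have $T_N\le5I$ and $S_N\le5KI$ with probability tending to one.

We now let the weights vary. For $s\in\R^N$, let $S(s)=\frac1N\sum_je^{s_j}x_jx_j^T$. Let $S_{(i)}(s)$ and $S_{(ij)}(s)$ be the same sum without the indicated terms; the argument is omitted when $s=0$. These matrices are almost surely invertible by $(C1)$. Define
\[
\Theta_i(s)=\log\frac{x_i^TS_{(i)}(s)^{-1}x_i}{\|x_i\|^2}.
\]
The map $\Theta$ reverses the coordinatewise order, and $\Theta(s+\alpha\one)=\Theta(s)-\alpha\one$, where $\one=(1,\dots,1)$. It is therefore $1$-Lipschitz for the maximum norm $|\cdot|_\infty$. We also use the norm
\[
|f|_\pi^2=\frac1m\sum_i\pi_if_i^2\le\frac KN\sum_if_i^2 .
\]

\begin{lemma}\label{lem4}
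One has $|\Theta(0)|_\infty=O_P(\varepsilon_N)$ and $|\Theta(0)|_\pi=O_P(N^{-1/2})$. There is a random variable $\Lambda=O_P(N^{2/p})$ such that $|\Theta(f)-\Theta(0)|_\infty\le\Lambda|f|_\pi$ whenever $|f|_\infty\le2$.
\end{lemma}
\begin{pf}{Lemma \ref{lem4}}
By Lemma \ref{lem2}, all the $S_{(ij)}$ are at least $\kappa I$ with probability tending to one. Adding $I/N$ to $S_{(i)}$ then changes its inverse by $O(1/N)$. Apply \eqref{eq:iso} conditionally on $x_i$, with $a_i=x_i/\|x_i\|$. Summing over $i$ the moments of order $p/2$, and then those of order $2$, gives the first two claims.

Fix $i$ and put $w=S_{(i)}^{-1}x_i$. The numbers $k_{ij}=(w^Tx_j)^2/(Nw^Tx_i)$, $j\ne i$, sum to one. We claim that
\begin{equation}\label{eq:jensen}
\Big(\sum_{j\ne i}k_{ij}e^{f_j}\Big)^{-1}\le e^{\Theta_i(f)-\Theta_i(0)}\le\sum_{j\ne i}k_{ij}e^{-f_j}.
\end{equation}
The lower bound is the inequality $(w^Tx_i)^2\le(w^TS_{(i)}(f)w)(x_i^TS_{(i)}(f)^{-1}x_i)$. For the upper bound, put $w'=S_{(i)}(f)^{-1}x_i$ and apply the Cauchy--Schwarz inequality to
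\[
w'^Tx_i=\frac1N\sum_{j\ne i}\big(e^{-f_j/2}w^Tx_j\big)\big(e^{f_j/2}w'^Tx_j\big).
\]
For $|f|_\infty\le2$, \eqref{eq:jensen} gives $|\Theta_i(f)-\Theta_i(0)|\lesssim\sum_jk_{ij}|f_j|\le(\sum_jk_{ij}f_j^2)^{1/2}$.

By the Sherman--Morrison formula, $|w^Tx_j|\le|x_i^TS_{(ij)}^{-1}x_j|$, whence
\[
k_{ij}\le Ke^{-\Theta_i(0)}\,(a_i^TS_{(ij)}^{-1}\theta_j)^2\,\frac{\pi_j}m .
\]
On the event $S_{(ij)}\ge\kappa I$, the variable $a_i^TS_{(ij)}^{-1}\theta_j$ has a bounded $L^p$ norm, by $(C2)$. Its maximum over the fewer than $N^2$ pairs is thus $O_P(N^{2/p})$.
\end{pf}

The transfer of the gap to the sample is the key step. For $f\in\R^N$, set
\[
\cR(f)=\min_B\frac1N\sum_i\|f_iz_i-Bz_i\|^2,\qquad
\cE(f)=\cR(f)+\sum_i\pi_i\beta_if_i^2,\qquad
\cV(f)=\min_{\alpha\in\R}\sum_i\pi_i(f_i-\alpha)^2,
\]
where $B$ ranges over all $m\times m$ matrices.

\begin{lemma}\label{lem5}
With probability tending to one, $\cE(f)\gtrsim\gamma\,\cV(f)$ for all $f\in\R^N$.
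\end{lemma}
\begin{pf}{Lemma \ref{lem5}}
We may assume $\gamma\ge\varepsilon_N$. Writing $Bz=\lambda z+w$ with $w\perp z$, we have $h(B)=\|w\|^2+\beta\lambda^2\|z\|^2$. So $h$ is a nonnegative quadratic form, $h(B)\le\|Bz\|^2$, and
\begin{equation}\label{eq:hb}
h(B)\le2\|\alpha z-Bz\|^2+2\beta\alpha^2\|z\|^2\qquad(\alpha\in\R).
\end{equation}

\emph{Step 1: a reduction.} Let $\bar\beta=\E[\beta W]=\cH(I)/m$. By H\"older's inequality, the contribution of $\beta$ to $\cH(B)$ is at most $\E[\beta W\|B\theta\|^2]\lesssim\bar\beta^{1-2/p}\|B\|_F^2$. If $\bar\beta<N^{-1/2}$, this is $o(\gamma)\|B\|_F^2$. We may then replace $\beta$ by $0$ and $\gamma$ by $\gamma/2$. Indeed, $\cE$ decreases, \eqref{eq:gap} still holds for traceless $B$, and the new $\cH$ is unchanged by adding a multiple of $I$ to $B$. So we assume that either $\beta\equiv0$ or $\bar\beta\ge N^{-1/2}$.

\emph{Step 2: splitting the sample.} The sample is too small to approximate $\cH$ on all matrices. We restrict attention to a space of matrices of dimension at most $N$, built from part of the sample. Let $n=\lceil(1-\frac1{4K})N\rceil$. Condition on $y_1,\dots,y_n$, and assume $(\kappa/K)I\le T_n\le5I$, as Lemmas \ref{lem2} and \ref{lem3} allow. Let
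\[
B(f)=\frac1N\sum_{j\le n}f_jz_jz_j^T\,T_n^{-1},
\]
which minimizes $\sum_{j\le n}\|f_jz_j-Bz_j\|^2$. Write $f=\bar f\one+f^\circ$ with $\sum_{j\le n}\pi_jf_j^\circ=0$, and put $\cV_n(f)=\sum_{j\le n}\pi_j(f_j^\circ)^2\le\cV(f)$. Then $B(f)=\bar fI+B(f^\circ)$, and
\begin{equation}\label{eq:Bf}
\|B(f^\circ)\|_F^2\lesssim\cV_n(f),\qquad \|B(f^\circ)z\|^2\le5Y^2\cV_n(f),\qquad Y:=\max_{j\le n}\frac{|z_j^TT_n^{-1}z|}{\|z_j\|}.
\end{equation}
The first bound holds because a least squares fit is an orthogonal projection and $T_n\ge(\kappa/K)I$. The second follows from $\|\frac1N\sum_{j\le n}t_jz_j\|^2\le\|T_n\|\frac1N\sum_{j\le n}t_j^2$. For an independent $z$, \eqref{eq:mom} gives $\Pr(Y>N^{2/p})\lesssim1/N$.

\emph{Step 3: concentration on the other observations.} Fix a small constant $\epsilon>0$ and consider the quadratic form
\[
\cQ(f)=\cH(B(f))+\epsilon\gamma\cV_n(f).
\]
By \eqref{eq:Bf}, $m\bar\beta\bar f^2=\cH(\bar fI)\le2\cH(B(f))+2\|B(f^\circ)\|_F^2\lesssim\cQ(f)/(\epsilon\gamma)$. In both cases left by Step 1, therefore,
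\[
h(\bar fI)=\beta Wm\bar f^2\lesssim N^{1/2}\cQ(f)/(\epsilon\gamma).
\]
Let $h^*(f)$ equal $h(B(f))$ if $Y\le N^{2/p}$, and $0$ otherwise. We use $h(B(f))\le2h(\bar fI)+2\|B(f^\circ)z\|^2$, with \eqref{eq:Bf} for the first line below, and with H\"older's inequality and \eqref{eq:mom} for the second. Uniformly in $f$, since $\gamma\gtrsim\varepsilon_N$,
\begin{align*}
h^*(f)&\lesssim\frac{N^{1/2}+N^{4/p}}{\epsilon\gamma}\,\cQ(f)=o\Big(\frac N{\log N}\Big)\cQ(f),\\
\cH(B(f))-\E h^*(f)&\lesssim\frac{N^{-1/2}+N^{2/p-1}}{\epsilon\gamma}\,\cQ(f)=o(1)\,\cQ(f).
\end{align*}
The nonnegative forms $h_i^*+\epsilon\gamma\cV_n$, $i>n$, are thus independent, have mean at least $(1-o(1))\cQ$, and are bounded by $o(N/\log N)\cQ$.

The matrix Chernoff inequality \cite{tropp} states that a sum of independent nonnegative $d\times d$ matrices of norm at most $L$, whose mean is at least $\mu I$, is at least $\mu I/2$ with probability at least $1-de^{-\mu/(8L)}$. We apply it on $\R^N/\ker\cQ$, with the inner product given by $\cQ$. With probability tending to one, for all $f$,
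\begin{equation}\label{eq:chern}
\frac13\cH(B(f))\le\frac1{N-n}\sum_{i>n}h_i(B(f))+\epsilon\gamma\cV(f).
\end{equation}

\emph{Step 4: conclusion.} Let $B_*$ attain $\cR(f)$. By Pythagoras' theorem, $\frac1N\sum_{j\le n}\|(B(f)-B_*)z_j\|^2\le\cR(f)$, so $\|B(f)-B_*\|_F^2\lesssim\cR(f)$. On the event $T_N\le5I$, it follows that
\[
\frac1N\sum_{i\le N}\|f_iz_i-B(f)z_i\|^2\lesssim\cR(f).
\]
With \eqref{eq:hb} and \eqref{eq:chern}, this gives $\cH(B(f))\lesssim\cE(f)+\epsilon\gamma\cV(f)$. Taking $\alpha=\Tr B(f)/m$ and using \eqref{eq:gap}, we obtain
\[
\cV(f)\le\frac1N\sum_i\|f_iz_i-\alpha z_i\|^2\lesssim\cR(f)+\|B(f)-\alpha I\|_F^2\lesssim\frac{\cE(f)}\gamma+\epsilon\cV(f).
\]
The implicit constant does not depend on $\epsilon$, so the last term can be absorbed.
\end{pf}

We now solve $({\rm Eq})$. For $t\in\R$, let
\[
\chi_i(t)=\log\frac{\omega(e^tq_i)}{\omega(q_i)},\qquad \pi_i(t)=\frac{\tv(e^tq_i)}N,
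\]
and write $\chi(\xi)=(\chi_i(\xi_i))_i$. Each $\chi_i$ is nonincreasing, $1$-Lipschitz and zero at $0$. Each $\log\pi_i(\cdot)$ is nondecreasing and $1$-Lipschitz. The leverages $\ell_i(s)=e^{s_i}x_i^TS(s)^{-1}x_i/N$ sum to $m$. With $\logit t=\log\frac t{1-t}$, \eqref{eq:ids} and the Sherman--Morrison formula give
\begin{equation}\label{eq:logit}
\logit\pi_i(t)=\logit\pi_i+\chi_i(t)+t,\qquad \logit\ell_i(s)=\logit\pi_i+s_i+\Theta_i(s).
\end{equation}
The vector $\ell(s)$ is the gradient of $\log\det S(s)$, the convex function also used in \cite{zcs}. Differentiating once more, and solving the least squares problem below, one finds that its Hessian in the direction $f$ is
\[
\sum_i\ell_i(s)f_i^2-\Big\|\frac1N\sum_if_ie^{s_i}S(s)^{-1/2}x_ix_i^TS(s)^{-1/2}\Big\|_F^2
=\min_B\frac1N\sum_ie^{s_i}\big\|S(s)^{-1/2}(f_ix_i-Bx_i)\big\|^2 .
\]
On the event $S_N\le5KI$, this is $\gtrsim\cR(f)$ whenever $|s|_\infty\le1$. Consequently,
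\begin{equation}\label{eq:mono}
\langle\ell(s)-\ell(s'),s-s'\rangle\gtrsim\cR(s-s')\qquad(|s|_\infty,|s'|_\infty\le1).
\end{equation}

\begin{lemma}\label{lem6}
With probability tending to one, the equation $\xi=\Theta(\chi(\xi))$ has a solution with $|\xi|_\infty=O_P(\delta_N)$.
\end{lemma}
\begin{pf}{Lemma \ref{lem6}}
We first fix the scale. By $(C3)$ and Chebyshev's inequality, for each fixed $L$ we have
\[
\sum_i\pi_i(-LN^{-1/2})\le m\le\sum_i\pi_i(LN^{-1/2})
\]
with probability at least $1-2K^2/L^2$. So, with probability tending to one, there is $\tau=O_P(N^{-1/2})$ such that $\sum_i\pi_i(\tau)=m$. We work on the event where, in addition, $|\tau|<1/K$, $|\Theta(0)|_\infty\le1$, and \eqref{eq:mono} and Lemma \ref{lem5} hold.

For $\lambda\in[0,1)$, consider the equation
\[
\xi=(1-\lambda)\tau\one+\lambda\,\Theta(\chi(\xi)).
\]
Its right side is a $\lambda$-contraction for $|\cdot|_\infty$. It has a unique solution, which is continuous in $\lambda$ and equals $\tau\one$ at $\lambda=0$. We bound this solution under the provisional assumption $|\xi|_\infty\le1/K$. Put
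\[
s=\chi(\xi),\qquad s'=\chi(\tau\one),\qquad f=s-s',\qquad \zeta=\Theta(s),
\]
so that $\xi_i-\tau=\lambda(\zeta_i-\tau)$.

By \eqref{eq:logit}, $\logit\ell_i(s)-\logit\pi_i(\xi_i)=(1-\lambda)(\zeta_i-\tau)$. Thus $\ell_i(s)-\pi_i(\xi_i)$ has exactly the sign of $\zeta_i-\tau$. The numbers $\pi_i(\xi_i)-\pi_i(\tau)$ and $-f_i$ have that sign too, or vanish. Since $\sum_i\ell_i(s)=m=\sum_i\pi_i(\tau)$, we deduce that
\begin{equation}\label{eq:sign}
\min_i\zeta_i\le\tau\le\max_i\zeta_i .
\end{equation}
By the definition of $\beta$, we also have $|\pi_i(\xi_i)-\pi_i(\tau)|\gtrsim\pi_i\beta_i|\xi_i-\tau|\ge\pi_i\beta_i|f_i|$. In view of the signs,
\[
\langle\pi(\tau)-\ell(s),f\rangle\gtrsim\sum_i\pi_i\beta_if_i^2 .
\]
Add \eqref{eq:mono} to this inequality and apply Lemma \ref{lem5}. Let $\alpha$ be the mean of the $f_i$ with weights $\pi_i$. As the coordinates of $\pi(\tau)-\ell(s')$ sum to zero, we get
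\[
\gamma m|f-\alpha\one|_\pi^2=\gamma\cV(f)\lesssim\langle\pi(\tau)-\ell(s'),f-\alpha\one\rangle .
\]
By \eqref{eq:logit}, the logits of $\ell_i(s')$ and $\pi_i(\tau)$ differ by $|\Theta_i(s')-\tau|\le|\Theta_i(0)|+2|\tau|\le2$. Hence $|\pi_i(\tau)-\ell_i(s')|\lesssim\pi_i(|\Theta_i(0)|+|\tau|)$. The Cauchy--Schwarz inequality and $|s'|_\infty\le|\tau|$ now yield
\[
|s-\alpha\one|_\pi\lesssim\big(|\Theta(0)|_\pi+|\tau|\big)/\gamma .
\]

We have $\zeta+\alpha\one=\Theta(s-\alpha\one)$ and $|s-\alpha\one|_\infty\le3/K\le2$. So Lemma \ref{lem4} gives $|\zeta+\alpha\one|_\infty\le|\Theta(0)|_\infty+\Lambda|s-\alpha\one|_\pi$. By \eqref{eq:sign}, $|\zeta-\tau\one|_\infty$ is at most twice this quantity. Therefore
\[
|\xi|_\infty\le\Xi:=|\tau|+2|\Theta(0)|_\infty+C\Lambda\,\frac{|\Theta(0)|_\pi+|\tau|}\gamma=O_P(\delta_N),
\]
and $\Xi$ does not depend on $\lambda$. With probability tending to one, $\Xi<1/K$. By continuity, the provisional assumption then holds for every $\lambda<1$. Any limit point of the solutions as $\lambda\to1$ has the required properties.
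\end{pf}

\begin{pf}{Theorem \ref{th1}}
\emph{Item $(A)$.} Take $\xi$ from Lemma \ref{lem6}, put $s=\chi(\xi)$, and let
\[
M=A^{1/2}S(s)A^{1/2}=\frac1N\sum_i\omega(e^{\xi_i}q_i)y_iy_i^T .
\]
Since $\Theta(s)=\xi$, \eqref{eq:logit} gives $\ell_i(s)=\pi_i(\xi_i)$. The Sherman--Morrison formula and \eqref{eq:ids} then give
\[
y_i^TM^{-1}y_i=e^{\xi_i}q_i\,(1-\ell_i(s))=g^{-1}(e^{\xi_i}q_i).
\]
Hence $u(y_i^TM^{-1}y_i)=\omega(e^{\xi_i}q_i)=e^{s_i}\omega(q_i)$, and $M$ solves $({\rm Eq})$. As $|s|_\infty\le|\xi|_\infty$, the claims on the weights and on $\hat S$ follow. The last claim follows from Lemma \ref{lem2} with $n=N$, applied to the unit vector proportional to $A^{-1/2}a$.

\emph{Item $(B)$.} By $(A)$, it is enough to study $(1-c_N)S_N$. We have $\E(W-1)^2\le v_\infty/m-1\to0$ and $\pi=c_NW$. So the matrix
\[
\Sigma:=(1-c_N)\E xx^T=I+c_N\,\E\Big[\frac{W-1}{1-\pi}zz^T\Big]
\]
satisfies $\|\Sigma-I\|=o(c_N)$. The vector $z'=\sqrt{1-c_N}\,\Sigma^{-1/2}x$ satisfies \eqref{eq:mom}, $\E z'z'^T=I$ and $\|z'\|^2\le(1+o(1))m$. Lemma \ref{lem3}, applied to $z'$ with $\rho=(1+o(1))c_N$, locates the spectrum.

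Now let $c_N\to c\in(0,1)$. Apply Lemma \ref{lem1} to $z'$, with $n=N$, a fixed $\eta\in(0,1]$ and $b=1/\eta$. Since $\|z'\|^2/m\to1$ in probability,
\[
\Phi(\lambda,a)=\lambda\eta+\frac\lambda{1+c\lambda}+o(1),
\]
uniformly in $a$ and in $0\le\lambda\le1/\eta$. The limit is strictly increasing in $\lambda$, so both $\lambda_\pm$ tend to the positive root of $\lambda\eta+\lambda/(1+c\lambda)=1$. This root is the Stieltjes transform of the Mar\v cenko--Pastur law at $-\eta$. By \eqref{eq:conc}, $\Tr G_N/m$ tends to it in probability. As this holds for every $\eta\in(0,1]$, the empirical distribution converges. Together with the location of the spectrum, this gives the limits of the extreme eigenvalues.

\emph{Item $(C)$.} Here $\tv\equiv m$, and with $A=P$ we have $(1-c_N)\hat S=S_P$. By \eqref{eq:mom},
\[
\Tr S_P=\frac1N\sum_i\theta_i^TP\theta_i=m\big(1+O_P(N^{-1/2})\big).
\]
Thus $\hat P=mM/\Tr M$ equals $(1-c_N)M$ up to a factor $1+O_P(\delta_N)$, and $(A)$ and $(B)$ apply.
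\end{pf}

\begin{pf}{Proposition \ref{prop1}}
Replacing $(y,A)$ by $(\Gamma y,\Gamma A\Gamma^T)$ preserves $q$ and changes $\theta$ by a fixed orthogonal map, so we take $\Gamma=I$. Condition $(C1)$ is immediate. Let $\Pr'$ and $\E'$ refer to the probability measure with density $W\le K$. It satisfies $(D)$ with $K^2$ as multiplicative constant. Let $\varkappa=\Tr(A^{-1})/m$ and $A_0=\varkappa A$. Equation $({\rm Pop})$ becomes
\[
A_0=\E'[\vartheta\vartheta^T/d],\qquad d:=\vartheta^TA_0^{-1}\vartheta/m=\sum_kw_k\vartheta_k^2,
\]
where the coordinates are taken in an eigenbasis of $A_0$, and the positive weights $w_k$ sum to one.

We first bound $A_0$ on both sides. Since $\E'd\lesssim1$, there are constants $L,r>0$ such that $\Pr'(d\le L,\ |a^T\vartheta|>r)\ge1/2$ for every $a$. Hence $A_0\ge r^2I/(2L)$. Next, for any $r>0$, the event $d\le r^2/2$ requires the indices with $|\vartheta_k|\le r$ to carry at least half of the total weight. By Markov's inequality, $\Pr'(d\le r^2/2)\lesssim r^{1/K}$. Let $(\lambda,a)$ be a top eigenpair of $A_0$. We have $\lambda d\ge1$, so splitting according to this event gives
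\[
1=\E'\frac{(a^T\vartheta)^2}{\lambda d}\lesssim\frac1{\lambda r^2}+r^{1/(2K)} .
\]
A small constant $r$ yields $\lambda\lesssim1$. Thus the eigenvalues of $A_0$ and the variable $d$ are all $\asymp1$. The vector $\theta=A_0^{-1/2}\vartheta/\sqrt d$ inherits both bounds of $(D)$, up to constants, which proves $(C2)$.

Let $B$ be symmetric with eigenvalues $b_k$, and write $\theta$ in its eigenbasis. The small-ball bound for $\theta$ and a union bound give $\E'[\theta_k^2\theta_l^2]\gtrsim1$. Therefore
\[
\cH(B)\ge\E'\Big[\|B\theta\|^2-\frac{(\theta^TB\theta)^2}m\Big]
=\frac1{2m}\sum_{k,l}(b_k-b_l)^2\,\E'[\theta_k^2\theta_l^2]\gtrsim\Big\|B-\frac{\Tr B}mI\Big\|_F^2 .
\]

Finally, let $u=\bar u(t,\cdot)$. The case $t=0$ is trivial, so let $0<t\le K-1$. Then
\[
v(x)=m(1+t)-\frac{mt(1+t)}{x+t}.
\]
For $|\tau|\le1$, put $X_\tau=g^{-1}(e^\tau q)$. By \eqref{eq:ids} and the bounds on $A_0$, $X_\tau\asymp\varkappa\|y\|^2$. The identity $\E W=1$ reads $\E(X_0+t)^{-1}=(1+t)^{-1}$. It implies $\E X_0^{-1}\ge1/K$ and $\Pr(X_0>1/2)\ge1/(2K)$. By the moment assumptions on $\|y\|$, the first bound gives $\varkappa\lesssim1$ and the second gives $\varkappa\gtrsim1$. Hence $\sd(v(X_\tau))\lesssim mt\|X_\tau^{-1}\|_2\lesssim mt$.

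On the other hand, $xg'(x)/g(x)=1+xv'(x)/(N-v(x))\le K$, because $xv'\le v$. Moreover, $X_\tau\asymp1$ with probability at least $1/2$. So
\[
\frac{d}{d\tau}\E v(X_\tau)\ge\frac{mt}K\,\E\frac{X_\tau}{(X_\tau+t)^2}\gtrsim mt .
\]
Since $v(X_\tau)=\tv(e^\tau q)$, these two estimates give $(C3)$.
\end{pf}

\section{Conclusions}
The large dimensional theory of $M$-estimators of scatter does not need a structural model of the observations. Under conditions on one-dimensional projections, Maronna's estimator is described by a renormalized population functional, uniformly up to its Tyler limit. At that limit, the spectrum of the relative error no longer depends on the distribution, in the bulk or at the edges. Our results assume a known location and a ratio $m/N$ bounded away from one. It remains open whether the fluctuations of the extreme eigenvalues are also distribution-free under $(D)$.

\begin{thebibliography}{99}
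\bibitem{maronna} R. A. Maronna, ``Robust $M$-estimators of multivariate location and scatter,'' \emph{Ann. Statist.}, vol. 4, 1976.
\bibitem{tyler} D. E. Tyler, ``A distribution-free $M$-estimator of multivariate scatter,'' \emph{Ann. Statist.}, vol. 15, 1987.
\bibitem{kent} J. T. Kent and D. E. Tyler, ``Redescending $M$-estimates of multivariate location and scatter,'' \emph{Ann. Statist.}, vol. 19, 1991.
\bibitem{dps} L. D\"umbgen, M. Pauly and T. Schweizer, ``$M$-functionals of multivariate scatter,'' \emph{Statist. Surveys}, vol. 9, 2015.
\bibitem{ccp} Y. Chitour, R. Couillet and F. Pascal, ``On the convergence of Maronna's $M$-estimators of scatter,'' arXiv:1403.5977.
\bibitem{cps1} R. Couillet, F. Pascal and J. W. Silverstein, ``Robust estimates of covariance matrices in the large dimensional regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{cps2} R. Couillet, F. Pascal and J. W. Silverstein, ``The random matrix regime of Maronna's $M$-estimator with elliptically distributed samples,'' \emph{J. Multivariate Anal.}, vol. 139, 2015.
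\bibitem{kammoun} A. Kammoun and M.-S. Alouini, ``The random matrix regime of Maronna's $M$-estimator for observations corrupted by elliptical noises,'' arXiv:1412.8344.
\bibitem{morales} D. Morales-Jimenez, R. Couillet and M. R. McKay, ``Large dimensional analysis of robust $M$-estimators of covariance with outliers,'' arXiv:1503.01245.
\bibitem{zcs} T. Zhang, X. Cheng and A. Singer, ``Mar\v cenko--Pastur law for Tyler's $M$-estimator,'' \emph{J. Multivariate Anal.}, vol. 149, 2016.
\bibitem{dumbgen} L. D\"umbgen, ``On Tyler's $M$-functional of scatter in high dimension,'' \emph{Ann. Inst. Statist. Math.}, vol. 50, 1998.
\bibitem{fm} C. Franks and A. Moitra, ``Rigorous guarantees for Tyler's $M$-estimator via quantum expansion,'' in \emph{Proc. COLT}, 2020.
\bibitem{lr} L. C. Lau and A. Ramachandran, ``Optimal bounds for Tyler's $M$-estimator for elliptical distributions,'' arXiv:2510.13751.
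\bibitem{rkn} E. Romanov, G. Kur and B. Nadler, ``Tyler's and Maronna's $M$-estimators: non-asymptotic concentration results,'' arXiv:2206.10167.
\bibitem{lc} C. Louart and R. Couillet, ``A concentration of measure and random matrix approach to large dimensional robust statistics,'' arXiv:2006.09728.
\bibitem{abi} N. Alon, L. Babai and A. Itai, ``A fast and simple randomized parallel algorithm for the maximal independent set problem,'' \emph{J. Algorithms}, vol. 7, 1986.
\bibitem{km} V. Koltchinskii and S. Mendelson, ``Bounding the smallest singular value of a random matrix without concentration,'' \emph{Int. Math. Res. Not.}, 2015.
\bibitem{ct} D. Chafa\"i and K. Tikhomirov, ``On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence,'' arXiv:1509.02231.
\bibitem{bss} J. Batson, D. A. Spielman and N. Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol. 41, 2012.
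\bibitem{sv} N. Srivastava and R. Vershynin, ``Covariance estimation for distributions with $2+\varepsilon$ moments,'' \emph{Ann. Probab.}, vol. 41, 2013.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\end{thebibliography}

\end{document}
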